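# Self-Consistent Wasserstein Repair with Tail-Mean Floors Is Hard to Predict Just Beyond Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-consistent Wasserstein repair (SCWR) projects scores onto constraints that move with a threshold, and then recomputes the threshold. A contraction constant $\kappa<1$ makes the equilibrium unique and the loop convergent. We prove lower bounds just beyond this condition. They hold for one group, equal weights, the median as threshold, and a policy consisting only of floors on lower-tail means, at most five of which move. For every fixed $\varepsilon>0$, instances with $N$ scores and $\kappa\le1+\varepsilon$ can have $2^{\Omega(N)}$ attracting equilibria, and deciding uniqueness is coNP-hard. Under the same bound, it is PSPACE-hard to decide whether the loop, started from a given threshold, settles near $0.4$ or near $0.5$. The certificate is also hard to evaluate: distinguishing $\kappa\le3/4$ from $\kappa\ge5/4$ is coNP-hard. All four results extend to the logistic capacity threshold at inverse-polynomial temperature. The constructions use a growing number of fixed floors and exponentially fine numerical data. Their mechanism is rank preservation, without which the same floors produce only linearly many affine pieces.

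## 1 Introduction

A floor on a tail mean is among the simplest requirements one can place on a batch of scores. It says that the lowest $i$ scores must average at least a given amount. Such floors are nested and all push in the same direction. One might therefore expect a repair that enforces them to respond simply when a few floors follow the acceptance threshold.

Anonymous (2027) models this feedback by the projection and the loop

$$P(s,d)=\arg\min_{q\in\mathcal K(d)}\tfrac12\|q-s\|_W^2,\qquad d_{t+1}=T(d_t):=\Theta(P(s,d_t)). \tag{1}$$

That paper proves uniqueness and convergence when $\kappa=L_PL_\theta<1$, where $L_P$ and $L_\theta$ are Lipschitz constants of the repair and the decision rule. It computes $L_P$ by maximizing over the affine cells of the repair, and describes the resulting certificate as conservative. We ask: *for tail means and a single threshold, can the behavior of the loop be determined efficiently beyond contraction?*

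In the worst case it cannot, under standard complexity assumptions. We obtain this in three steps.

1. We show that seven ordered scores and two floors compute an absolute value. Chaining these blocks realizes any sequence of folds exactly, with $\kappa$ almost equal to the Lipschitz constant of the resulting loop.
2. We deduce exponentially many equilibria, and hardness of both uniqueness and the certificate.
3. We make a loop with $\kappa\le1+\varepsilon$ evaluate a quantified Boolean formula before it chooses between two well-separated equilibria.

## 2 Related Work and Positioning

Exponentially long solution paths are known for parametric linear programs (Murty, 1980), network flows (Zadeh, 1973), support vector machines (Gärtner et al., 2012), and the Lasso (Mairal and Yu, 2012). Disser and Skutella (2018) encode NP-hard questions in such paths by comparing two counting gadgets, and our two-chain reductions have a similar layout. Fearnley and Savani (2015) prove PSPACE-hardness of predicting the simplex method. These constructions design a matrix or a network. Here the metric and the ordering constraints are prescribed, and every policy row is a prefix sum.

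When all tail levels are constrained by a benchmark distribution, one-dimensional Wasserstein projection has an explicit convex-hull formula (Alfonsi et al., 2020). Our instances constrain only selected levels.

The closest results on feedback concern the contraction boundary. Wang et al. (2025) show that their condition for decision-dependent constraints is tight by a divergent linear example. Anagnostides et al. (2026) prove PPAD-completeness of finding a performatively stable point just beyond contraction. With a scalar decision, bisection finds an approximate equilibrium, so that form of hardness is absent. We show that uniqueness and equilibrium selection are nevertheless hard.

Several devices in the proofs are borrowed:

- A small quadratic term can leave a linear program's solution unchanged (Mangasarian and Meyer, 1979).
- Geometrically decreasing weights make a quadratic program evaluate gates in order (Fearnley et al., 2024).
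- The digits of one number can store a circuit's state (Karloff and Ruzzo, 1989).
- Noncrossing paths can evaluate formulas (Barrington et al., 1998).

What is new is their realization by tail floors and rank preservation, with $\kappa$ arbitrarily close to one.

## 3 Problem Setup

### 3.1 Tail instances

A *tail instance* has $N=2M+1$ scores $0<s_1<\dots<s_N<1$, weights $W=I/N$, and a compact decision interval $\mathcal D$. Its feasible sets are

$$\mathcal K(d)=\Big\{q:\ 0\le q_1\le\dots\le q_N\le1,\quad \frac1i\sum_{j\le i}q_j\ge r_i+S_id\ \ (i\in\mathcal F)\Big\}, \tag{2}$$

and they are nonempty on $\mathcal D$. All data are rational and written in binary. Floor $i$ *moves* if $S_i\ne0$. Reflecting the scores turns these floors into caps on upper-tail means, so our results apply to that policy class too.

The decision is either the median $\Theta_0(q)=q_{M+1}$ or the smooth threshold $\Theta_\tau(q)$ with coverage $1/2$. The latter is the root $d$ of

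$$\frac1N\sum_i\sigma\Big(\frac{q_i-d}{\tau}\Big)=\frac12,\qquad \sigma(u)=\frac1{1+e^{-u}}. \tag{3}$$

We take $L_P$ to be the least Lipschitz constant of $P(s,\cdot)$ on $\mathcal D$. It equals the cellwise maximum of Anonymous (2027, Eq. 12) over the cells that meet $\mathcal D$ in positive length. Both decision rules are 1-Lipschitz in the Euclidean norm. Hence

$$\operatorname{Lip}(T)\le\kappa\le\sup_{d\ne d'}\frac{\|P(s,d)-P(s,d')\|_2}{|d-d'|}. \tag{4}$$

In Proposition 2 and Theorems 2–4, $T$ maps $\mathcal D$ into itself, so an equilibrium exists.

### 3.2 Two tractable cases

The following standard facts locate the difficulty.

**Proposition 1 (Floors without ordering).** *Delete the constraints $0\le q_1\le\dots\le q_N\le1$ from (2). Then $d\mapsto P(s,d)$ has at most $2N+1$ affine pieces, however many floors move.*

The bounds $0$ and $1$ are never active in our constructions. Their complexity therefore comes from the ordering constraints.

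**Proposition 2 (Nonexpansive feedback).** *For the median and $\kappa\le1$, the equilibrium decisions form an interval whose endpoints can be computed in polynomial time.*

## 4 Why Rank Preservation Folds the Repair Path

Write $Q_i=q_1+\dots+q_i$. Ordering makes $Q$ a convex sequence, and the floors bound it from below. For suitable scores, the repair acts from left to right and makes each $Q_i$ as small as the previous entries permit. Within a run of nearly equal scores, the deviations $h_i$ of $Q_i$ from a reference sequence then obey

$$h_i=\max\{\ell_i,\ 2h_{i-1}-h_{i-2}\}, \tag{5}$$

where $\ell_i$ is the floor. A sufficiently large gap between scores disables the second term.

Suppose a height $u$ is followed by such a gap and then by seven entries. Put zero floors on the first and fourth. Their heights are

$$\begin{array}{ll}0,\,-u,\,-2u,\,0,\,2u,\,4u,\,6u&\text{if }u\ge0,\\ 0,\,-u,\,-2u,\,-3u,\,-4u,\,-5u,\,-6u&\text{if }u\le0.\end{array} \tag{6}$$

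The last height is $6|u|$.

**Definition 1 (Fold program).** *A fold program sets $u\leftarrow x$ and applies a sequence of steps*

$$u\leftarrow au+\ell(x),\qquad u\leftarrow|u|,\qquad u\leftarrow\max\{u,0\},$$

*where $a\ne0$ is rational and $\ell$ is affine with rational coefficients. The initial assignment and each step with nonconstant $\ell$ count as one read of the input.*

**Theorem 1 (Exact realization).** *Let $0<\varepsilon\le1/4$ and $K\ge1$. In each case below there are a tail instance and $0<\rho\le1/100$ for which the median loop, written in the coordinate $x=(\frac12-d)/\rho$, has the stated domain and form.*

*(a) Let $f,g$ be fold programs that are $K$-Lipschitz on a compact rational interval. On that interval, $T=f+g$. There is one moving floor per read.*

*(b) Let $R>0$ and $\beta\in[1,2]$ be rational. Let $f$ be a fold program that is nonnegative and $K$-Lipschitz on $[-R,\infty)$ and vanishes on $[0,\infty)$. With $X=1/(10\rho)$,*

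$$T(x)=\min\{\beta x+f(x),\,X\}\qquad\text{on }[-R,2X].$$

*There is one moving floor per read, and one more.*

*In both cases $\kappa\le\operatorname{Lip}(T)+\varepsilon$ and all $|S_i|\le\varepsilon$. If the data have total bit length $b$, then $N=O(b+K^2/\varepsilon^2)$ and $\log(1/\rho)=O(N)$, and the construction takes time polynomial in $N$.*

*There is an absolute constant $C$ such that, for $0<\eta<1$ and $1/\tau\ge C(N+\log(1/\eta))$, the smooth loop is $T+e$ with $|e|\le\eta$ and $\operatorname{Lip}(e)\le\eta$. The same upper bound on $\kappa$ holds for it.*

Part (a) uses a short interval of decisions. Part (b) covers all of $[0.3,0.5]$.

A fold program has only one register, but that register suffices for general computation.

**Lemma 1 (Folds evaluate circuits).** *Given a Boolean circuit computing an integer $a(t)$ for $0\le t<2^n$, one can construct in polynomial time a fold program $F$ with one read and a number $\Lambda\ge2$ such that $|F'|=\Lambda$ almost everywhere. For each such integer $t$, $F(t)=a(t)$ and $F$ is affine near $t$.*

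## 5 Uniqueness and the Global Certificate

Theorems 2–4 hold for the median. They also hold for (3) at every temperature $0<\tau\le\tau_0$, where the construction supplies $\tau_0$ and $1/\tau_0$ is polynomial in the instance size.

**Theorem 2 (Exponentially many equilibria).** *Fix $\varepsilon>0$. For every $m\ge1$ there is a tail instance with $N=O_\varepsilon(m)$, two moving floors and $\kappa\le1+\varepsilon$ that has exactly $2^m-1$ equilibria. Of these, $2^{m-1}$ are attracting.*

For the median, each active set supports at most one isolated equilibrium, and there are at most $2^{2N+1}$ active sets. The largest number of isolated equilibria therefore jumps from one at $\kappa\le1$ to $2^{\Theta(N)}$ at $\kappa\le1+\varepsilon$.

**Theorem 3 (Hardness of certification).**

*(a) For every fixed $\varepsilon>0$, deciding whether the equilibrium is unique is coNP-hard for tail instances with three moving floors and $\kappa\le1+\varepsilon$.*

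*(b) Distinguishing $\kappa\le3/4$ from $\kappa\ge5/4$ is coNP-hard for tail instances with two moving floors.*

For the median, Proposition 2 and part (a) place the tractability boundary for uniqueness exactly at $\kappa=1$, unless P = NP. By part (b), no polynomial-time procedure can replace the maximization over cells, under the same assumption.

## 6 Where Repeated Repair Ends

**Theorem 4 (Hardness of equilibrium selection).** *Fix $\varepsilon>0$. From a quantified Boolean formula one can construct in polynomial time a tail instance and an initial decision $d_0$ with the following properties.*

1. *There are five moving floors, and $\kappa\le1+\varepsilon$.*
2. *There are exactly three equilibria, and every orbit in $\mathcal D$ converges.*
3. *The orbit of $d_0$ converges to an attracting equilibrium. This equilibrium is within $0.01$ of $0.4$ if the formula is true, and within $0.01$ of $0.5$ if it is false.*

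*Predicting the limit to additive error $0.03$ is therefore PSPACE-hard.*

For the median, the loop has slopes $\chi=0$ and $\chi=-1/2$ at the two possible limits. The local amplification $1/|1-\chi|$ is thus at most one at both, and gives no warning of the difficulty.

In the proof, the integer part of $x$ is a clock, and a small remainder stores the position of a token. At each tick the loop nudges the token only if it lies near a position computed from the clock. Repeating each nudge keeps the slope below $1+\varepsilon$. The final position decides on which side of a repelling equilibrium the orbit lands.

## 7 Conclusion

Tail floors alone yield a repair path with linearly many pieces. Combined with rank preservation, they can fold the decision interval repeatedly and evaluate circuits. Restricting SCWR to one threshold, a few moving floors, small coupling slopes and $\kappa\le1+\varepsilon$ therefore does not make uniqueness or equilibrium selection tractable. Efficient guarantees beyond contraction need further assumptions.

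## Limitations

These are worst-case results. Score gaps can be exponentially small, the number of fixed floors grows with $N$, and the temperature decreases with the instance size. The decision intervals in Theorems 2 and 3 are exponentially short. In Theorem 4 the limits are a constant distance apart, but the orbit takes exponentially many steps, and $d_0$ is supplied as input rather than set to $\Theta(s)$. We make no claim about noisy scores or a fixed temperature.

## A Complete Proofs

Throughout, $\varepsilon\le1/4$ is rational. The proofs of Theorems 2, 3(a) and 4 give $\kappa\le1+3\varepsilon$, which suffices after rescaling $\varepsilon$.

### A.1 Proof of Proposition 1

Let $Z_i=\sum_{j\le i}(q_j-s_j)$ at the optimum, with $Z_0=0$ and $Z_{N+1}=Z_N$. The KKT conditions give $2Z_i-Z_{i-1}-Z_{i+1}\ge0$, with equality wherever no floor is tight. Thus $Z$ is concave and nondecreasing. It is affine between consecutive tight indices, counting $0$, and constant after the last one.

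Consequently $Z$ lies below every concave nondecreasing sequence that starts at zero and satisfies the floors. A convex combination of the solutions for two decisions is such a sequence for the intermediate decision. Hence each $Z_i$ is convex in $d$.

The slack of each floor is therefore convex and nonnegative, so its zero set is an interval. These intervals have at most $2N$ endpoints. Between consecutive endpoints the active set is constant and the projection is affine. □

### A.2 Proof of Proposition 2

By (4), $T(d)-d$ is nonincreasing, so its zero set is an interval. Fix the active set at an endpoint. The KKT conditions for that set, together with $q_{M+1}=d$ and $d\in\mathcal D$, form a rational linear system over which the endpoint minimizes or maximizes $d$. The endpoint therefore has polynomial bit length.

Rational convex quadratic programs can be solved exactly in polynomial time (Kozlov et al., 1980). Bisection on the sign of $T(d)-d$, followed by rational reconstruction, finds both endpoints. □

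### A.3 Proof of Theorem 1

**Chains.** A *chain* has nodes $1,\dots,m$, each designated a *joint* or a *link*. Indices $0$, $1$ and $m$ are joints, and $h_0=0$. A node may carry an affine floor $\ell_i(x)$; otherwise $\ell_i=-\infty$. Every node following a joint carries a floor.

Define $h_i=\ell_i$ if $i-1$ is a joint, and use (5) if $i-1$ is a link. These heights satisfy all floors, and $h_i-2h_{i-1}+h_{i-2}\ge0$ whenever $i-1$ is a link.

*Claim.* If $w_1,\dots,w_m>0$ and $w_i\ge4w_{i+1}$, then $w$ is a nonnegative combination of the gradients of those inequalities that are tight at $h$.

For each $i$, select a tight inequality that determines $h_i$. Its gradient is $e_i$, in which case put $c_i=0$, or $e_i-2e_{i-1}+e_{i-2}$, in which case put $c_i=1$. The required multipliers solve

$$\mu_i=w_i+2c_{i+1}\mu_{i+1}-c_{i+2}\mu_{i+2},$$

with terms beyond $m$ omitted. Backward induction gives $0\le\mu_i\le2w_i$, because $w_i-2w_{i+2}\ge0$ and $w_i+4w_{i+1}\le2w_i$. This proves the claim.

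**From programs to chains.** A *stage* starts from a joint of height $u$ and appends nodes, of which only the last is a joint. The recurrence gives the following outputs.

| New nodes | Floors | Last height |
|---|---|---|
| 2 | $c(x)$ on the first | $2c(x)-u$ |
| 2 | $0$ on both | $\max\{0,-u\}$ |
| 7 | $0$ on the first and fourth | $6\lvert u\rvert$ |
| $\nu+1$ | $0$ on the first | $-\nu u$ |

In the last row, all $\nu+1$ increments $h_i-h_{i-1}$ equal $-u$.

Start with a joint whose floor is $\gamma x$, where $\gamma>0$. The first three stages implement every program step while keeping the current joint equal to a known positive multiple of the register. A step with $a<0$ uses the first stage, and an absolute value uses the third. A step with $a>0$, or a maximum, is preceded by a negation. Each read creates one nonconstant floor. Call these $O(b)$ nodes the *program part*.

Append an odd number $A$ of stages from the last row with $\nu=2$, and then one with $\nu=\lceil48K^2/\varepsilon^2\rceil$. Call these nodes the *amplifier*. Choose $\gamma$ so that the final height is exactly $f(x)$.

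The amplifier's increments are fixed multiples of $f(x)$. The squares of these multiples sum to at most

$$\frac{\nu+1}{\nu^2}+\frac3{\nu^2}\sum_{j\ge1}4^{-j}=\frac{\nu+2}{\nu^2}.$$

Their vector is therefore $(\varepsilon/4)$-Lipschitz in $x$.

In the program part, every height and floor is $2^{O(b)-A}$-Lipschitz and bounded in absolute value by $2^{O(b)-A}(1+|x|)$. We can thus take $A=O(b)$ so that its increment vector is $(\varepsilon/4)$-Lipschitz and its floors have slopes at most $\varepsilon$ in absolute value.

**Part (a).** Build chains for $f$ and $-g$. Prepend joints with zero floors until their lengths are $M$ and $M+1$. Place the first chain on indices $1,\dots,M$. Place the second in reverse, on $N,\dots,M+1$. Thus $h_M=f(x)$ and $h_{M+1}=-g(x)$.

Give the $j$th node of each chain the weight $16^{-j-1}$, and write $\omega_i$ for the weight at index $i$. Define reference scores by

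$$(\bar q_M,\bar q_{M+1},\bar q_{M+2})=(\tfrac14,\tfrac12,\tfrac34).$$

Every other gap $\bar q_{i+1}-\bar q_i$ equals $\omega_i$ if $i$ is a joint, and zero if $i$ is a link. Set

$$s_i=\bar q_i-\sum_{j\ge i}\omega_j. \tag{7}$$

The weights of each chain sum to less than $1/240$, so $s$ is strictly increasing and lies in $(0,1)$.

Let $\bar Q$ be the prefix sums of $\bar q$. For each chain floor impose $Q_i\ge\bar Q_i+\rho\ell_i(x)$. Since $x=(\frac12-d)/\rho$, this has the form (2), with $S_i=-\ell_i'/i$.

We claim that the repair is

$$q=\bar q+v,\qquad v_i=\rho(h_i-h_{i-1}).$$

Choose $\rho=2^{-O(N)}$ so that $|v_i|\le\frac14\min_j\omega_j$ throughout the interval. The floors and the ordering at links hold by the recurrence, since second differences are unchanged by reversal. The reference gaps preserve the ordering at joints. The box constraints are slack.

In the coordinates $Q_i$, the gradient of $\frac12\|q-s\|_2^2$ is

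$$w_i=(q_i-s_i)-(q_{i+1}-s_{i+1})=\omega_i+v_i-v_{i+1}, \tag{8}$$

with terms of index $N+1$ set to zero. Thus $w_i\in[\omega_i/2,3\omega_i/2]$. The claim applies to each chain and supplies nonnegative KKT multipliers. So $q=P(s,d)$, and its median is $\frac12-\rho(f+g)(x)$.

**Part (b).** Use the chain for $f$ on $1,\dots,M$, without padding. Add a zero floor at its last node. This changes no height, because $f\ge0$.

Keep $\omega_1,\dots,\omega_M$ and $\bar q_1,\dots,\bar q_{M+1}$ as above. Put $\omega_{M+1}=1/10$ and $\omega_i=0$ for $i>M+1$. Choose the remaining $M$ reference scores equally spaced in $[3/4,7/8]$, and define $s$ by (7). In particular $s_{M+1}=2/5$. Add the floor

$$Q_{M+1}\ge\bar Q_{M+1}-\rho\beta x, \tag{9}$$

whose slope is $S_{M+1}=\beta/(M+1)\le\varepsilon$.

The candidate repair has $v_i=\rho(h_i-h_{i-1})$ for $i\le M$, $v_i=0$ for $i>M+1$, and

$$v_{M+1}=-\min\{\rho(\beta x+f(x)),\,1/10\}.$$

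For small $\rho$ we have $\rho(1+|x|)\le1$ on $[-R,2X]$. In the program part, therefore, $|v_i|\le2^{O(b)-A}$, whereas $\omega_i\ge2^{-O(b)}$ independently of $A$. Choose $A=O(b)$ so that $|v_i|\le\omega_i/4$ there.

The function $f$ is bounded on $[-R,\infty)$. We can next choose $\rho=2^{-O(N)}$ so that $|v_i|\le\omega_i/4$ in the amplifier, and so that $|v_{M+1}|\le\omega_M/4$ for $x\in[-R,0]$. The candidate is then feasible, as in part (a).

In (8), $w_i=0$ for $i>M+1$. The entry $w_{M+1}=1/10+v_{M+1}$ is nonnegative and vanishes when (9) is slack, so it is a valid multiplier for (9).

For $x\le0$, the claim handles $w_1,\dots,w_M$. For $x\ge0$, the added floor at $M$ is tight and $v_{M+1}\le0$. Give that floor the multiplier $-v_{M+1}$, and apply the claim with $w_M$ replaced by $\omega_M+v_M$. This proves optimality and the formula for $T$.

**The constant $\kappa$.** In both parts, the vector of nonmedian repaired scores is $\varepsilon$-Lipschitz in $d$. By (4), $\kappa\le\operatorname{Lip}(T)+\varepsilon$ for either decision rule.

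**Smoothing.** Every nonmedian repaired score is at distance at least $1/8$ from $q_{M+1}$. Put $\zeta=Ne^{-1/(16\tau)}$, and take $\tau$ small enough that $8\zeta\le1$ and $8\tau\zeta\le1/16$.

For $|d-q_{M+1}|\le1/16$, the nonmedian logistic terms in (3) sum to within $\zeta$ of $M$. Since $\sigma'>1/6$ on $[-1,1]$, the root lies within $8\tau\zeta$ of $q_{M+1}$.

The gradient of $\Theta_\tau$ is the probability vector proportional to $\sigma'((q_i-\Theta_\tau)/\tau)$. Its mass off the median is at most $6\zeta$, so it is within $12\zeta$ of $e_{M+1}$ in Euclidean norm. In the coordinate $x$, we obtain

$$|e|\le8\tau\zeta/\rho,\qquad \operatorname{Lip}(e)\le12\zeta(\operatorname{Lip}(T)+\varepsilon).$$

Both are at most $\eta$ under the stated condition on $\tau$. □

### A.4 Proof of Lemma 1

The map $\phi_c(u)=\min\{u,c-u\}=c/2-|u-c/2|$ uses only affine steps and an absolute value.

**Table lookup.** Let $|\theta|\le1/32$. The composition $\phi_{2k-3/2+\theta}\circ\phi_{2k-1/2}$ sends $k+y$ to $k-1+\theta+y$ whenever $|y|\le1/8$. It fixes every point at most $k-7/8$.

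Given $c_0,c_1,c_2\in[-1/64,1/64]$, apply this composition with $(k,\theta)=(2,c_2-c_1)$, then with $(k,\theta)=(1,c_1-c_0)$, and add $c_0$. The result is the lookup

$$k+y\longmapsto c_k+y\qquad(k\in\{0,1,2\},\ |y|\le1/16). \tag{10}$$

**Extracting the input.** Let $B=256$. For $j=1,\dots,n$, apply $\phi_c$ with $c=2^{n+1-j}-1+B^{-j}$.

Before step $j$, the register is $t'+y$ with an integer $0\le t'<2^{n+1-j}$ and $|y|\le1/255$. If $t'<2^{n-j}$, it is unchanged; put $g_j=0$. Otherwise it becomes $(2^{n+1-j}-1-t')+(B^{-j}-y)$; put $g_j=1$.

After these steps the register is $\sum_j\epsilon_jB^{-j}$, where $\epsilon_j\in\{-1,0,1\}$ and $|\epsilon_j|=g_j$. An affine step turns it into $\sum_j(\epsilon_j+1)B^{1-j}$. Undoing the reflections recovers $t$ from $g_1,\dots,g_n$, so we may assume that the circuit takes these bits as inputs.

**Evaluating the circuit.** Use NAND gates, and number the nodes $1,\dots,m$ topologically with the inputs first. Write $b_j$ for the value of node $j$. Then $a(t)=a_0+\sum_ja_jb_j$ for fixed integers $a_j$. Let $H=1+\sum_j|a_j|$.

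Before node $j$ is processed, we maintain the register

$$\sum_{i=j}^m k_iB^{j-i}+\frac{B^{j-m-1}}H\sum_{1\le i<j}a_ib_i.$$

For an input, $k_i=\epsilon_i+1$. For a gate, $k_i$ counts the incoming wires from processed nodes of value one. The leading digit determines $b_j$: an input is one exactly when $k_j\ne1$, and a gate is one exactly when $k_j\ne2$.

Apply (10) to replace that digit by

$$b_j\Big(\sum_{\text{wires }j\to i}B^{j-i}+\frac{a_jB^{j-m-1}}H\Big),$$

and multiply by $B$. Both this replacement and the remainder $y$ are at most $2/255$ in absolute value, so (10) applies and the invariant is preserved. After node $m$, multiply by $H$ and add $a_0$.

The output is $a(t)$. No integer input in the stated range meets a fold point, so $F$ is affine near each. Folds preserve absolute slope, so $\Lambda=B^{m+1}H$. □

### A.5 Proof of Theorem 2

Let $z_m$ be the $m$-fold iterate of $u\mapsto|2u-1|$. On $[0,1-2^{-m}]$ it has $2^m-1$ affine pieces, each with range $[0,1]$. The first and last are decreasing. Apply Theorem 1(a) with

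$$f(x)=\varepsilon2^{-m}\big(z_m(x)-\tfrac12\big),\qquad g(x)=x.$$

These programs have two reads in total and bit length $O_\varepsilon(m)$.

The map $T=f+g$ is increasing and sends both endpoints inward. On each piece, $T(x)-x$ has slope $\pm\varepsilon$ and changes sign. The $2^{m-1}$ decreasing pieces give attracting equilibria. All these properties persist under smoothing with $\eta=\varepsilon2^{-m-2}$. □

### A.6 Proof of Theorem 3

We first define a sawtooth program. Apply $|u|$, then $|u-2^i|$ for $i=j-1,\dots,0$, and then $|u-\frac12|$ twice. The resulting function $\Delta$ is nonnegative and 1-Lipschitz on $\mathbb R$. It equals $\operatorname{dist}(u,\mathbb Z)$ for $|u|\le2^j$. We always take $j$ large enough for the range in use.

Given a Boolean formula with $n\ge1$ variables, index its assignments by $t=1,\dots,E-1$, where $E=2^n+1$. Let $a(t)\in\{0,1\}$ be its value on assignment $t$, and put $a(0)=0$.

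**Part (a).** Set $a(E)=1$, and take $F,\Lambda$ from Lemma 1. On $[0,E]$ define

$$p=F-2\Lambda\Delta,\qquad T(x)=x+\delta\big(\tfrac12-p(x)\big),\qquad \delta=\frac{\varepsilon}{3\Lambda}.$$

Theorem 1(a) realizes $T$ with $f=-\delta F$ and $g=x+\delta(\frac12+2\Lambda\Delta)$, using three reads. The map $T$ is increasing and $(1+\varepsilon)$-Lipschitz, and it sends both endpoints inward by $\delta/2$.

Suppose the formula is unsatisfiable. Then $F\le\Lambda\Delta$, and hence $p\le0$, on $[0,E-\frac12]$. On $[E-\frac12,E]$, the function $p$ increases to $1$ with slope at least $\Lambda$. There is exactly one equilibrium.

Suppose assignment $t$ satisfies the formula. Then

$$p(0)=0,\qquad p(t)=1,\qquad p(t+\tfrac12)\le1-\Lambda/2\le0,\qquad p(E)=1.$$

There are at least three equilibria. Both conclusions persist under smoothing with $\eta=\delta/4$.

**Part (b).** Now set $a(E)=0$, and let

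$$f=\frac2{3\Lambda}\max\{F-\tfrac12,0\},\qquad g=1+\frac23\min\Big\{\Delta,\frac1{2\Lambda}\Big\}.$$

Each program has one read and is $(2/3)$-Lipschitz. Their sum maps $[0,E]$ into $[1,2]$.

If the formula is unsatisfiable, $f$ vanishes within distance $1/(2\Lambda)$ of the integers, and $g$ is constant elsewhere. So $\operatorname{Lip}(f+g)\le2/3$. Theorem 1 with $\varepsilon=1/12$ gives $\kappa\le3/4$.

If $t$ is satisfying, then near $t$ the function $f$ is affine with slope $\pm2/3$, while $g=1+\frac23|x-t|$. On one side of $t$ the slopes add. By (4), $\kappa\ge4/3$ for the median, and $\kappa\ge5/4$ after smoothing with $\eta=1/12$. □

### A.7 Proof of Theorem 4

**Step 1: from formulas to nondecreasing maps.** Consider a prenex formula with $n$ quantifiers. We construct a word of nondecreasing maps on $\mathbb Z$, applied from left to right. The word fixes every integer $y$ with $|y|\ge2$. It sends $0$ to $1$ if the formula is true, and to $-1$ otherwise.

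With no quantifiers, use the single map that sends $0$ to the required sign and fixes everything else.

For a universal quantifier, let $U_0,U_1$ be the words for its two substitutions. Use $U_0\,\pi\,U_1\,\pi'$, where

$$\pi(y)=\begin{cases}y-1,&y\le-1,\\0,&y\in\{0,1\},\\y,&y\ge2,\end{cases}\qquad \pi'(y)=\begin{cases}y+1,&y\le-2,\\y,&y\ge-1.\end{cases}$$

If $U_0$ returns $1$, the state is reset to $0$ and $U_1$ decides the answer. If $U_0$ returns $-1$, the state moves to $-2$, is fixed by $U_1$, and returns to $-1$. States with $|y|\ge2$ are restored. For an existential quantifier, use $y\mapsto-\pi(-y)$ and $y\mapsto-\pi'(-y)$.

The word has $J=3\cdot2^n-2$ letters $\pi_0,\dots,\pi_{J-1}$. Each is computable from its index in polynomial time. By induction, a word with $j$ quantifiers keeps a starting state $y$ with $|y|\ge2$ within absolute value $|y|+j$, and keeps the starting state $0$ within $j+1$. We may therefore restrict and truncate all letters to $\{-m,\dots,m\}$, where $m=n+1$.

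**Step 2: from maps to pushes.** A *push at $p$* moves an integer token from $p$ to $p+1$ and leaves it unchanged elsewhere.

Put $o_k=(k-J)(2m+1)$. Before letter $k$, represent state $i$ by a token at $o_k+i$. To apply $\pi_k$, take $i=m,m-1,\dots,-m$ in this order, and for each $i$ push at

$$o_k+i,\quad o_k+i+1,\quad\dots,\quad o_{k+1}+\pi_k(i)-1.$$

A token at $o_k+j$ is untouched by the runs with $i>j$. Run $j$ carries it to $o_{k+1}+\pi_k(j)$. Later runs stop below it, because $\pi_k$ is nondecreasing.

Pad each run to length $4m+1$ by repeating its last push. The resulting sequence $p_0,p_1,\dots$ is computable from its index in polynomial time. It carries a token from $o_0$ to $1$ if the formula is true, and to $-1$ otherwise. Let $Y$ exceed the absolute values of all push and token positions by at least two, with $\log Y$ polynomial in $n$.

**Step 3: pushes with small slope.** Define

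$$G_p(y)=y+\varepsilon\big[\tfrac34-|y-p-\tfrac14|\big]_+.$$

This map is increasing and 2-Lipschitz. It is the identity outside $(p-\frac12,p+1)$, and its iterates on that interval increase to $p+1$. Choose $L\ge1$, depending only on $\varepsilon$, such that $G_p^L(p-\frac14)\ge p+\frac78$.

Suppose $y$ is within $1/4$ of an integer $k$. If $k=p$, then $G_p^L(y)$ is within $1/8$ of $p+1$. If $k\ne p$, the distance to $k$ does not increase.

Replace each push by $L$ applications of $G_p$, and let $E$ be the total number of applications. Allow an additive error of at most $\xi=2^{-L}/(8E)$ in each. A block of $L$ applications then incurs error at most $2^L\xi$. By induction, after $j$ blocks the real state is within $\frac18+j2^L\xi\le\frac14$ of the token. During each block it stays in $[-Y,Y]$.

**Step 4: the loop.** By Lemma 1, take $F$ with $F(t)=p_{\lfloor t/L\rfloor}$ for $0\le t<E$. Put

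$$\delta=\frac{\xi}{100\Lambda Y},\qquad \eta=\frac{\varepsilon\delta\xi}2,\qquad \beta=1+\varepsilon.$$

With $\Delta$ as in Appendix A.6, define

$$V(x)=x+1+\varepsilon\Big[\tfrac34\delta-\Delta\big(x-\delta F(x+E)-\tfrac14\delta\big)\Big]_+,$$

$$f(x)=\Big[\min\{V(x),\,-\tfrac38-\tfrac x2\}-\beta x\Big]_+.$$

The function $f$ is a fold program with four reads. The first starts $F$. The second forms the argument of $\Delta$. The third forms $V+\frac38+\frac x2$. After taking the minimum with zero, the fourth adds $-\frac38-\frac x2-\beta x$.

Since $\delta\Lambda\le1$, the function $V(x)-x$ is $2\varepsilon$-Lipschitz. Thus $f$ is nonnegative and 2-Lipschitz, and it vanishes for $x\ge0$. Theorem 1(b), with $R=E+1$, realizes

$$T(x)=\min\Big\{X,\ \max\big\{\beta x,\ \min\{V(x),\,-\tfrac38-\tfrac x2\}\big\}\Big\}. \tag{11}$$

There are five moving floors, and $\kappa\le1+3\varepsilon$. The range of $T$ lies in $[-R+1,X]$, so $\widetilde T=T+e$ maps the domain into itself. Here $e=0$ for the median. For the smooth threshold, $|e|\le\eta$ and $\operatorname{Lip}(e)\le\eta$. All parameters have polynomial bit length, so an inverse-polynomial temperature suffices.

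Start at $x_0=-E+\delta o_0$, and write $x_t=t-E+\delta y_t$. Suppose $t<E$ and $|y_t|\le Y$. Then $x_t\le-0.99$, so $T(x_t)=V(x_t)$. Also $|F(x_t+E)-F(t)|\le\Lambda\delta Y$, and the argument of $\Delta$ is within $1/2$ of the integer $t-E$. Hence

$$|y_{t+1}-G_{F(t)}(y_t)|\le\Lambda\delta Y+\eta/\delta\le\xi.$$

Step 3 now applies inductively. At time $E$, we have $x_E\in[\frac34\delta,\frac54\delta]$ if the formula is true, and $x_E\in[-\frac54\delta,-\frac34\delta]$ otherwise.

**Step 5: convergence.** For $x<-1/2$, (11) gives $\widetilde T(x)\ge x+\frac38-\eta$. This region has no equilibrium, and every orbit leaves it.

Put $r=\varepsilon/(6+4\varepsilon)$. On the rest of the domain,

$$T(x)=\begin{cases}-\frac38-\frac x2,&-\frac12\le x\le-\frac14+r,\\ \beta x,&-\frac14+r\le x\le X/\beta,\\ X,&X/\beta\le x\le2X.\end{cases}$$

Since $\eta<r/4$, the map $\widetilde T$ is a contraction of each of

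$$I_-=[-\tfrac14-r,\,-\tfrac14+r],\qquad I_+=[X/\beta,\,2X]$$

into itself. Each interval contains exactly one equilibrium, which is attracting.

On the middle piece, $\widetilde T(x)-x$ has slope at least $\varepsilon-\eta>0$. It has exactly one zero $z$, and $|z|\le\eta/\varepsilon<\delta/2$. Orbits above $z$ increase until they enter $I_+$. Orbits below $z$ decrease until they leave the middle piece. They then lie in $I_-$, because $\beta(-\frac14+r)=-\frac14-\frac r2$.

Finally, points of $[-\frac12,-\frac14-r]$ map into $I_-$ or into the middle piece below $z$. Thus there are exactly three equilibria, and every orbit converges.

By Step 4, the orbit of $x_0$ converges in $I_+$ if the formula is true, and in $I_-$ otherwise. In the original coordinate $d=\frac12-\rho x$, these limits lie within $\rho\le0.01$ of $2/5$ and $1/2$, respectively. Deciding quantified Boolean formulas is PSPACE-complete, which completes the proof. □
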